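# A short proof of strong learnability for anchored well-nested Multiple Context-Free Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark (2021b) gives an algorithm that learns a class of probabilistic well-nested multiple context-free grammars from strings, recovering the grammar up to isomorphism together with its parameters. We give a short and complete proof that the algorithm is consistent on the whole class. The grammatical part rests on one inequality, which compares the probability of a string before and after an anchor in it is replaced. The statistical part needs only a variance calculation and Markov's inequality.

## 1 Introduction

A learner that is to recover syntactic structure has to find the right trees, although it is shown only strings. Distributional methods for multiple context-free grammars (MCFGs; Seki et al., 1991), from Yoshinaka (2009) to Kuriyama (2026), mostly guarantee only the right language. Clark and Fijalkow (2020) obtained the stronger guarantee for probabilistic context-free grammars with *anchors* (Stratos et al., 2016), estimating each parameter from a minimum of probability ratios. Clark (2021a) relaxed their normal form using a completeness condition. Clark (2021b) then carried the method over to well-nested MCFGs of dimension 2, using the Dyck language to decide which terminals were generated together.

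Our subject is Theorem 2 of that last paper, and "Clark" without a date refers to that paper. Its argument, the only one we know of, builds a Galois connection between tuples and contexts and shows that well-nested functions respect the resulting closure. It then proves an identifiability theorem, and passes to a bottom-up parameterisation and back. Three steps are asserted or only sketched:

- local unambiguity survives the substitution of anchors;
- the estimated minima converge;
- the final conversion to probabilities is consistent.

The proof here needs no closure operators, no prior identifiability theorem and no theory of bottom-up parameters, and it supplies those three steps. We show that an anchor in a Dyck context is a leaf of every parse. Grafting trees onto that leaf gives an inequality. Applied at the parent of a production it bounds the relevant minimum from below, and applied at the children it gives the matching upper bound. Normalising constants cancel within each tree, so we never have to show that their estimates converge.

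The class of grammars, the estimators and the convergence criterion are Clark's. Three details of his pseudocode have to be read in a particular way for the theorem to hold, and we list them in section 7.2. We assume none of his lemmas.

## 2 Definitions

A *tuple* over a finite alphabet $\Sigma$ is a string $u$, of dimension 1, or a pair of strings $u|v$, of dimension 2. A *context* has the form $u\square v$ or $u\square m\square v$. We write $\mathbf c\odot\mathbf u$ for the string obtained by filling the gaps of $\mathbf c$, in order, with the components of $\mathbf u$. Dimensions are always assumed to match. The number of occurrences of $x$ in $y$ is $n(x;y)$.

### 2.1 Grammars

Fix a maximal rank $r$. A grammar $G$ has finitely many nonterminals, each of dimension 1 or 2. The start symbol $S$ has dimension 1 and occurs on no right hand side. There are two kinds of production.

- A *lexical* production $A(\mathbf b)$ has $A\ne S$, and $\mathbf b$ is a terminal or a pair of terminals according to the dimension of $A$. In the second case it is *bilexical*.
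- A *nonlexical* production is $A\to f(B_1,\dots,B_k)$ with rank $1\le k\le r$. The function $f$ forms each component of its value by concatenating one or more components of its arguments. It uses each of these exactly once, and keeps the two components of an argument in order. Arguments are numbered by first appearance. The function is *well-nested*: the components of two arguments never alternate as $x_1\dots y_1\dots x_2\dots y_2$. Rank 1 is allowed only in the forms $S\to x(B)$ and $A\to x_1x_2(B)$.

When convenient we treat $A(\mathbf b)$ as the case $k=0$, with $f()=\mathbf b$. A *candidate* is any production of these forms over the symbols of $G$, whether or not it belongs to $G$.

Two productions are *composed* by substituting one for a nonterminal occurrence on the right of the other. No lexical candidate is a composition of candidates: the outer factor would have rank 1, and the result would be $S(b)$ or $A(bb')$. The factors of a nonlexical candidate are nonlexical, since it contains no terminals.

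Put $\ell(S)=1$ and $\ell(A)=1+\dim A$ for $A\ne S$. The *size* of a nonlexical candidate is $\sum_i\ell(B_i)-\ell(A)$. Sizes are positive, and they add under composition.

### 2.2 Derivation trees

The nodes of a derivation tree are labelled by productions. The *sort* of a node is the left hand side of its label, the sort of a tree is that of its root, and a *parse* is a tree of sort $S$. The language $L$ is the set of yields of parses. We assume that every symbol occurs in a production and every production in a parse.

Let $\Omega(A,\mathbf u)$ be the set of trees of sort $A$ with yield $\mathbf u$. Let $\Xi(A,\mathbf c)$ be the set of trees of sort $S$ with one hole, of sort $A$, and yield $\mathbf c$. Filling the hole is written $\oplus$. The set of contexts of $A$ is $C(A)=\{\mathbf c:\Xi(A,\mathbf c)\neq\emptyset\}$.

The *span* of a node is the set of positions of the yield that it generates. Two nodes with the same span are joined by a chain of rank 1 productions, down which $\ell$ strictly increases. Hence *a node is determined by its sort and its span*.

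A parse $\tau$ of $w$ has at most $|w|$ leaves and fewer than $|w|$ branching nodes, so it has fewer than $2|w|$ spans. Thus $\Omega(S,w)$ is finite, and for every production $\pi$,

$$n(\pi;\tau)\le 2|w|. \tag{1}$$

## 3 The problem

An *anchor* of $A\ne S$ is a terminal, or a pair of distinct terminals, $\mathbf a$, such that $A(\mathbf a)$ is the only production of $G$ containing any letter of $\mathbf a$. We would like to treat every occurrence of $\mathbf a$ as an occurrence of $A$. For a pair $a|a'$ this is not immediate, because in $aaa'a'$ we must decide which letters go together. Clark's solution is to match them as brackets.

A string is *balanced* for $p|q$ if it has equally many $p$'s and $q$'s and no prefix has more $q$'s than $p$'s. A *Dyck pair* is a pair of distinct terminals for which every string of $L$ is balanced. A context $u\square v$ is a *Dyck context* if $uv$ is balanced for all Dyck pairs. For $u\square m\square v$ we require this of both $uv$ and $m$. Define

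$$\mathbf u^{\blacktriangleright}=\{\mathbf c : \mathbf c\text{ is a Dyck context and }\mathbf c\odot\mathbf u\in L\}.$$

We give $S$ a formal anchor $s$, with $s^{\blacktriangleright}=\{\square\}=C(S)$.

Anchoring alone does not ensure that the letters of a Dyck pair are generated together. In the grammar $S\to x_1x_2y_1y_2(A,B)$, $A(a|b)$, $B(c|d)$, whose language is $\{abcd\}$, the pair $a|c$ is a Dyck pair. Clark's Lemma 2 therefore needs a further hypothesis. We will see that completeness, which his theorem assumes anyway, is enough.

## 4 Conditions on the grammar

From now on $G$ satisfies Clark's three conditions.

**Definition 1.** $G$ is *doubly anchored* if each nonterminal of dimension 2 has an anchor, and each nonterminal of dimension 1 other than $S$ has two.

Choose one anchor for each nonterminal. We write $\mathbf a$ for that of $A$ and $\mathbf b_i$ for that of $B_i$. Section 5 shows that the choice is immaterial.

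**Definition 2.** A candidate $A\to f(B_1,\dots,B_k)$ is *valid* if $\mathbf a^{\blacktriangleright}\subseteq f(\mathbf b_1,\dots,\mathbf b_k)^{\blacktriangleright}$. A valid candidate is *redundant* if it is the composition of two other valid candidates. $G$ is *complete* if its productions are exactly the valid candidates that are not redundant.

In particular, a lexical candidate belongs to $G$ exactly when it is valid.

**Definition 3.** $G$ is *locally unambiguous* if for each of its productions $\pi=A\to f(B_1,\dots,B_k)$, $k\ge0$, there are a Dyck context $\mathbf c$ and tuples $\mathbf u_i$ such that $w=\mathbf c\odot f(\mathbf u_1,\dots,\mathbf u_k)$ is in $L$ and

$$\Omega(S,w)=\Xi(A,\mathbf c)\oplus\pi\big(\Omega(B_1,\mathbf u_1),\dots,\Omega(B_k,\mathbf u_k)\big).$$

## 5 Dyck contexts

We first prove the repaired form of Clark's Lemma 2, adapting his replacement argument.

**Lemma 1.** *If $p|q$ is a Dyck pair, every production of $G$ containing $p$ or $q$ has the form $B(p|q)$.*

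*Proof.* Let $d(\cdot)=n(p;\cdot)-n(q;\cdot)$. It vanishes on $L$ and on Dyck contexts. All tuples derived from a nonterminal $B\ne S$ fit a common context, so they have the same value of $d$. We claim that this value is 0.

If $B$ has dimension 1, it derives two distinct letters, and these can have equal $d$ only if it is 0. If $B$ has dimension 2 and anchor $\mathbf b=b|b'$, then $B(b|b)$ is not in $G$ and is therefore invalid. So $\mathbf b^{\blacktriangleright}$ contains some $\mathbf c$, and $d(\mathbf b)=d(\mathbf c\odot\mathbf b)-d(\mathbf c)=0$.

This leaves only the forms $B(p|q)$ and $B(q|p)$. Suppose the second occurs, so that $p|q$ is not an anchor. Take a parse using $B(q|p)$, and replace every leaf with yield $p|q$ by an anchoring production of the same sort. The new yield is in $L$, it contains $q$, and each $p$ in it is preceded by a $q$. It is thus unbalanced, a contradiction. □

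An *atom* is a Dyck pair, or a terminal that occurs in no bilexical production. Every anchor other than $s$ is an atom, since the letters of an anchoring pair are always introduced together and stay in order. For an atom $\mathbf b$, put

$$K(\mathbf b)=\{A : A(\mathbf b)\text{ is in }G\}.$$

By Lemma 1 and the definition of an atom, $K(\mathbf b)$ is nonempty, and it equals $\{A\}$ exactly when $\mathbf b$ is an anchor of $A$.

**Lemma 2.**

(a) *Every $\mathbf c\in C(A)$ is a Dyck context.*

(b) *If $\mathbf b$ is an atom and $\mathbf c$ a Dyck context, then in every parse of $\mathbf c\odot\mathbf b$ the displayed occurrence of $\mathbf b$ is the span of a leaf.*

*Proof.* (a) Let $\nu$ be a node with context $\mathbf c$ in some parse, and let $p|q$ be a Dyck pair. By Lemma 1, the letters $p,q$ in $\mathbf c$ are paired off by leaves outside the subtree at $\nu$, each $p$ before its $q$. This settles dimension 1.

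For $\mathbf c=u\square m\square v$ it suffices to show that no such leaf has exactly one letter in $m$. If one did, its letters would alternate with the two components of $\nu$. The leaf and $\nu$ descend from different children of their lowest common ancestor, and each of the four alternating pieces lies within a component of the corresponding child. These components are disjoint intervals of the yield, so they too would alternate. This contradicts well-nestedness.

(b) This is immediate for a terminal. Let $\mathbf b=p|q$ and $\mathbf c=u\square m\square v$. By Lemma 1, the leaf generating the displayed $p$ has yield $p|q$. Its context $u\square m'\square v'$ satisfies $m'qv'=mqv$, and $m'$ is balanced by (a). If $m\ne m'$, the shorter followed by $q$ is a prefix of the longer, which is impossible as both are balanced. □

Together the two parts give, for every atom $\mathbf b$,

$$\mathbf b^{\blacktriangleright}=\bigcup_{A\in K(\mathbf b)}C(A). \tag{2}$$

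So $\mathbf a^{\blacktriangleright}=C(A)$ for every anchor $\mathbf a$ of $A$. It follows that any candidate obtained by repeatedly composing productions of $G$ is valid, because $A$ then derives $f(\mathbf b_1,\dots,\mathbf b_k)$.

It also follows that validity does not depend on the choice of anchors. For the left hand side this is clear. For the right, note that the proof of (a) still applies when a tree uses a nonlexical candidate outside $G$. Hence for $\mathbf c\in C(A)$, the context of $\mathbf b_i$ in $\mathbf c\odot f(\mathbf b_1,\dots,\mathbf b_k)$ is a Dyck context. By (2), exchanging $\mathbf b_i$ for another anchor of $B_i$ does not affect membership in $L$.

## 6 Probabilistic MCFGs

Give each production a parameter $\theta(\pi)>0$, and each tree the weight $\theta(\tau)=\prod_\pi\theta(\pi)^{n(\pi;\tau)}$. The parameterisation is *top-down* if the trees of each sort have total weight 1. Splitting trees at the root then shows that the parameters of the productions with a given left hand side sum to 1.

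Let $I_A(\mathbf u)$ and $O_A(\mathbf c)$ be the total weights of $\Omega(A,\mathbf u)$ and $\Xi(A,\mathbf c)$. Strings have the distribution $\mathbb P(w)=I_S(w)$. We assume that $\theta$ is top-down and that $\sum_w|w|\,\mathbb P(w)<\infty$.

A node is determined by its sort and span, so $\oplus$ is injective on $\Xi(A,\mathbf c)\times\Omega(A,\mathbf u)$. Thus $\mathbb P(\mathbf c\odot\mathbf u)\ge O_A(\mathbf c)I_A(\mathbf u)$. For an atom $\mathbf b$ in a Dyck context, Lemma 2(b) accounts for every parse:

$$\mathbb P(\mathbf c\odot\mathbf b)=\sum_{A\in K(\mathbf b)}O_A(\mathbf c)\,\theta(A(\mathbf b)). \tag{3}$$

Write $t_A=\theta(A(\mathbf a))$, with the conventions $t_S=1$ and $\mathbb P(\square\odot s)=1$. For $\mathbf c\in C(A)$ we have $\mathbb P(\mathbf c\odot\mathbf a)=O_A(\mathbf c)\,t_A$, which gives the *substitution inequality*

$$\mathbb P(\mathbf c\odot\mathbf u)\ \ge\ \mathbb P(\mathbf c\odot\mathbf a)\,\frac{I_A(\mathbf u)}{t_A}. \tag{4}$$

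The learner will estimate the following quantity, defined whenever $\mathbf a$ is an atom or $s$:

$$R(\mathbf a,\mathbf u)=\inf_{\mathbf c\in\mathbf a^{\blacktriangleright}}\frac{\mathbb P(\mathbf c\odot\mathbf u)}{\mathbb P(\mathbf c\odot\mathbf a)}.$$

It is finite, since $\mathbf a^{\blacktriangleright}\neq\emptyset$. For a candidate $\pi$ we abbreviate $R(\mathbf a,f(\mathbf b_1,\dots,\mathbf b_k))$ to $R(\pi)$. Up to scaling, the next lemma is the parameter identity of Clark and Fijalkow (2020). Clark proves its lower bound for MCFGs and states that equality holds.

**Lemma 3.** *For every production $\pi=A\to f(B_1,\dots,B_k)$ of $G$, $k\geq 0$,*

$$R(\pi)=\theta(\pi)\,\frac{t_{B_1}\cdots t_{B_k}}{t_A}.$$

*Proof.* Since $I_A(f(\mathbf b_1,\dots,\mathbf b_k))\ge\theta(\pi)\prod_i t_{B_i}$, the lower bound follows from (4).

For the upper bound, take $\mathbf c$ and the $\mathbf u_i$ from Definition 3. Then $\mathbf c\in C(A)$ and each $I_{B_i}(\mathbf u_i)$ is positive. Put

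$$w_i=\mathbf c\odot f(\mathbf u_1,\dots,\mathbf u_i,\mathbf b_{i+1},\dots,\mathbf b_k).$$

Passing from $w_{i-1}$ to $w_i$ replaces $\mathbf b_i$ by $\mathbf u_i$ in a context belonging to $C(B_i)$. Applying (4) $k$ times, and then Definition 3, gives

$$\mathbb P(w_0)\prod_i\frac{I_{B_i}(\mathbf u_i)}{t_{B_i}}\ \le\ \mathbb P(w_k)\ =\ O_A(\mathbf c)\,\theta(\pi)\prod_i I_{B_i}(\mathbf u_i).$$

Cancel the factors $I_{B_i}(\mathbf u_i)$ and divide by $\mathbb P(\mathbf c\odot\mathbf a)=O_A(\mathbf c)\,t_A$. □

## 7 Algorithm

The input is a sample of $N$ strings drawn independently from $\mathbb P$. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $N\to\infty$.

### 7.1 Estimators

Every Dyck pair of $L$ is balanced in the sample. Every other pair of distinct terminals is unbalanced in some fixed string of $L$, and every terminal occurs in some fixed string of $L$. These finitely many strings are all sampled w.h.p., so w.h.p. the sample has the correct alphabet, Dyck pairs and Dyck contexts.

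Let $\hat{\mathbb P}$ be the empirical distribution. A Dyck context $\mathbf c$, as judged from the sample, is *frequent* for $\mathbf a$ if $\hat{\mathbb P}(\mathbf c\odot\mathbf a)>N^{-1/2}$. Define

$$\hat R(\mathbf a,\mathbf u)=\min_{\mathbf c\text{ frequent for }\mathbf a}\frac{\hat{\mathbb P}(\mathbf c\odot\mathbf u)}{\hat{\mathbb P}(\mathbf c\odot\mathbf a)},\qquad \hat R(s,u)=\hat{\mathbb P}(u).$$

An empty minimum may be given any value. Clark's estimate for a candidate is

$$\hat\theta(\pi)=\frac{\hat{\mathbb E}(\mathbf a)}{\prod_i\hat{\mathbb E}(\mathbf b_i)}\,\hat R(\pi), \tag{5}$$

where $\hat{\mathbb E}(\mathbf a)$ is the average count per string of the first letter of $\mathbf a$, and $\hat{\mathbb E}(s)=1$. All we will use about these averages is that they are positive.

**Lemma 4.** *Let $\mathbf a$ be an atom or $s$, and let $\mathbf u$ be a tuple. Then $\hat R(\mathbf a,\mathbf u)\to R(\mathbf a,\mathbf u)$ in probability. If $\mathbf a^{\blacktriangleright}\not\subseteq\mathbf u^{\blacktriangleright}$, then $\hat R(\mathbf a,\mathbf u)=0$ w.h.p.*

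*Proof.* For $s$ this follows from the law of large numbers and the fact that only strings of $L$ are sampled. Let $\mathbf a$ be an atom, and drop the arguments of $R$ and $\hat R$.

Any fixed $\mathbf c\in\mathbf a^{\blacktriangleright}$ is frequent w.h.p., and its empirical ratio converges to its true ratio. So for each $\epsilon>0$ we have $\hat R\le R+\epsilon$ w.h.p. If $\mathbf c\odot\mathbf u\notin L$, the empirical ratio is exactly 0, which proves the second claim.

For the lower bound, define $\eta\ge0$ by

$$\eta^2=\sum_{w}\left(\frac{\hat{\mathbb P}(w)-\mathbb P(w)}{\mathbb P(w)+N^{-1/2}}\right)^2 .$$

The variance of $\hat{\mathbb P}(w)$ is at most $\mathbb P(w)/N$, so

$$\mathbb E[\eta^2]\le\sum_w\frac{\mathbb P(w)}{(1+\sqrt N\,\mathbb P(w))^2}.$$

This tends to 0 by dominated convergence, and so $\eta\to0$ in probability.

Suppose that $\eta<1$ and that the Dyck contexts are correct. Take any frequent $\mathbf c$, and put $x=\mathbf c\odot\mathbf a$ and $y=\mathbf c\odot\mathbf u$. Since $N^{-1/2}<\hat{\mathbb P}(x)$, every string $w$ satisfies

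$$|\hat{\mathbb P}(w)-\mathbb P(w)|\le\eta\,\mathbb P(w)+\eta\,\hat{\mathbb P}(x).$$

Use this with $w=y$, then $\mathbb P(y)\ge R\,\mathbb P(x)$, then the same bound with $w=x$:

$$\frac{\hat{\mathbb P}(y)}{\hat{\mathbb P}(x)}\ \ge\ (1-\eta)R\,\frac{\mathbb P(x)}{\hat{\mathbb P}(x)}-\eta\ \ge\ \frac{(1-\eta)^2}{1+\eta}\,R-\eta .$$

The right hand side does not depend on $\mathbf c$, and it tends to $R$ in probability. □

### 7.2 Algorithm

Write $\mathbf a\preceq\mathbf u$ if $\hat R(\mathbf a,\mathbf u)>0$. A candidate *passes* if $\hat\theta(\pi)>0$, or equivalently $\hat R(\pi)>0$.

The procedure FindExtremal scans a list of tuples. It keeps $\mathbf a$ if every listed $\mathbf b$ with $\mathbf b\preceq\mathbf a$ also has $\mathbf a\preceq\mathbf b$, and no $\mathbf b$ already kept has $\mathbf b\preceq\mathbf a$. The tuples kept serve both as nonterminals and as their anchors. Clark's algorithm is as follows.

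1. Find the alphabet and the Dyck pairs of the sample.
2. Apply FindExtremal to the Dyck pairs to obtain the nonterminals of dimension 2. Add each bilexical candidate that passes.
3. Apply FindExtremal to the terminals that occur in no production added so far. The results and the start symbol $s$ are the nonterminals of dimension 1. Add each lexical candidate of dimension 1 that passes.
4. Visit the nonlexical candidates in an order that puts the factors of a composition before it. *Skip* a candidate if it is the composition of two candidates each already added or skipped. Otherwise add it if it passes.
5. Weight the productions by (5) and perform one step of expectation-maximisation. That is, compute the expected count of each production given the sample strings, and normalise over productions with the same left hand side.

Any order with the property in step 4 will do. One is obtained by sorting by size, leaving the productions of $s$ until last.

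We have settled three details of the printed pseudocode. In each case the other reading fails on a grammar in the class.

- Step 3 excludes the letters of all bilexical productions, as in Clark's proof of his Theorem 1. The pseudocode excludes only those of the chosen anchors, which creates spurious nonterminals for $\{aa',bb'\}$.
- The symbol $s$ takes no part in the comparisons of FindExtremal, in keeping with the ban on productions $S(a)$. Otherwise no anchor would be kept for $\{a,a'\}$.
- Redundancy relative to the productions already added allows repeated composition. Otherwise an extra production $S\to x_1x_2y_1y_2(C,D)$ would be added for $\{a,a',cc'\}\{b,b',dd'\}$.

## 8 Correctness

The class $\mathfrak P_r$ consists of the pairs $\langle G;\theta\rangle$ such that:

- $G$ has the form given in section 2.1;
- $G$ is doubly anchored, complete and locally unambiguous;
- $\theta$ is top-down, with finite expected string length.

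**Theorem 1** (Clark, 2021b, Theorem 2). *Let $\langle G;\theta\rangle\in\mathfrak P_r$ and $\epsilon,\delta>0$. For all sufficiently large $N$, with probability at least $1-\delta$, the algorithm returns a grammar isomorphic to $G$ in which every parameter differs from the corresponding value of $\theta$ by less than $\epsilon$.*

*Proof.* W.h.p. step 1 is correct and both of the following hold.

(i) For every choice of anchors, all productions of $G$ pass and no invalid candidate passes.

(ii) For atoms $\mathbf a,\mathbf b$ of the same dimension, $\mathbf a\preceq\mathbf b$ if and only if $K(\mathbf a)\subseteq K(\mathbf b)$.

These statements involve finitely many estimates, so we may check them one at a time. Statement (i) follows from Lemmas 3 and 4. For (ii), if $K(\mathbf a)\subseteq K(\mathbf b)$ then (3) gives

$$R(\mathbf a,\mathbf b)\ge\min_{A\in K(\mathbf a)}\frac{\theta(A(\mathbf b))}{\theta(A(\mathbf a))}>0.$$

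If instead $A\in K(\mathbf a)\setminus K(\mathbf b)$, then $A(\mathbf b)$ is invalid. By (2), $C(A)$ is then contained in $\mathbf a^{\blacktriangleright}$ but not in $\mathbf b^{\blacktriangleright}$. Lemma 4 gives the required outcome in both cases. We now show that, on this event, steps 2 to 4 reconstruct $G$.

*Nonterminals and lexical productions.* Among the atoms of a given dimension, the sets $K(\mathbf b)$ are nonempty, and they include $\{A\}$ for every $A\ne S$ of that dimension. The minimal sets are therefore these singletons. By (ii), FindExtremal applied to these atoms keeps exactly one anchor of each such $A$, and nothing else.

A lexical candidate is either in $G$ or invalid, so by (i) step 2 adds exactly the bilexical productions of $G$. The list in step 3 is then the set of atoms of dimension 1, and that step is correct for the same reasons.

*Nonlexical productions.* We show by induction along the order that a candidate is added exactly when it is in $G$, and is added or skipped exactly when it is valid.

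A skipped candidate is a repeated composition of productions of $G$, and so is valid. Its two factors are valid, so it is redundant and not in $G$.

A candidate that is not skipped is not redundant, since valid factors would already have been added or skipped. By completeness it is either in $G$ or invalid, and by (i) it is added in just the first case.

*Parameters.* We may now identify the learned grammar with $G$. As there are finitely many choices of anchors, it is enough to prove convergence for each fixed choice.

Multiply (5) over the nodes of a parse $\tau$. Each node other than the root contributes its factor $\hat{\mathbb E}$ once to a numerator and once, through its parent, to a denominator. The root contributes $\hat{\mathbb E}(s)=1$. The factors $t_A$ of Lemma 3 cancel in the same way. So by Lemma 4, in probability,

$$\hat\theta(\tau)=\prod_\pi\hat R(\pi)^{n(\pi;\tau)}\ \longrightarrow\ \prod_\pi R(\pi)^{n(\pi;\tau)}=\theta(\tau).$$

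The expected count per string computed in step 5 is

$$\hat e(\pi)=\sum_{w\in L}\hat{\mathbb P}(w)\,\frac{\sum_{\tau\in\Omega(S,w)}\hat\theta(\tau)\,n(\pi;\tau)}{\sum_{\tau\in\Omega(S,w)}\hat\theta(\tau)} .$$

The inner sums are finite and the denominator tends to $\mathbb P(w)>0$. Hence the term for each $w$ converges in probability to $\sum_{\tau\in\Omega(S,w)}\theta(\tau)\,n(\pi;\tau)$.

By (1), the terms with $|w|>M$ have total expectation at most $2\sum_{|w|>M}|w|\,\mathbb P(w)$, and the sum of their limits obeys the same bound. This bound is independent of $N$ and tends to 0 as $M\to\infty$. Markov's inequality therefore gives, in probability,

$$\hat e(\pi)\ \longrightarrow\ e(\pi)=\sum_{\text{parses }\tau}\theta(\tau)\,n(\pi;\tau)<\infty .$$

Finally, let $A$ be the left hand side of $\pi$. A parse with a marked occurrence of $\pi$ splits uniquely into a tree with a hole of sort $A$, the production $\pi$, and one tree for each child. The trees of each sort have total weight 1, so

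$$e(\pi)=\theta(\pi)\sum_{\mathbf c}O_A(\mathbf c).$$

The last sum is positive, finite and common to all productions of $A$, whose parameters sum to 1. The normalised counts thus converge in probability to $\theta(\pi)$, for each of the finitely many $\pi$. □

## 9 Discussion

Each of the main hypotheses has a narrow role. Well-nestedness is used in Lemma 2(a), and the second anchor in dimension 1 is used in Lemma 1. Finite expected length controls the tail in the last step. Local unambiguity is used only for the upper bound in Lemma 3, so the productions are recovered even without it.

**Identifiability.** Clark's Theorem 1 says that a doubly anchored complete grammar is determined up to isomorphism by its language. Here it is a by-product. Run steps 2 to 4 on the Dyck pairs of $L$, replacing each test $\hat R(\mathbf a,\mathbf u)>0$ by the inclusion $\mathbf a^{\blacktriangleright}\subseteq\mathbf u^{\blacktriangleright}$. Statements (i) and (ii) then follow from completeness and (2), with no probabilities involved. This procedure consults only $L$, and by the proof above it returns $G$.

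**Limitations.** Like the original theorem, the result is asymptotic. The sample size needed depends on how rare the witnessing contexts are and on the tail of $\mathbb P$, and we give no rate that is uniform over the class.
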